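# SHARP THRESHOLDS FOR THE CURSE OF DATA COMPLEXITY IN LEARNING LOCAL FRÉCHET-HÖLDER EVOLUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Operators of finite Fréchet-Hölder smoothness can be learned only at a logarithmic rate in the worst case. Many operators met in simulation, however, are endpoint maps of evolutions in which information spreads locally. In this paper, we determine when this structure helps. We consider systems on the $d$-dimensional torus whose transition maps have smoothness $\beta$, whose trajectories are bounded in $H^\alpha$, and in which influence travels a distance $t^{1/m}$ in time $t$. No governing equation is assumed, and only initial and final states are observed. We prove that the minimax risk decays algebraically if $\alpha\beta>m$, and is of exact order $(\log n)^{-2\alpha\beta/d}$ if $\alpha\beta<m$. Below the threshold, an arbitrary Fréchet-Hölder operator with regular outputs can be embedded in a local evolution. For Lipschitz evolutions and for all sufficiently smooth ones, an energy estimate moves the threshold exactly to $\alpha(\beta+1)=m$. We further show that sliding-window Transformers attain an algebraic rate under an energy estimate whenever $2\alpha>m$, whereas every linear estimator remains logarithmic, even on reaction-diffusion equations.

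## 1 INTRODUCTION

Operator learning fits a map between function spaces to pairs of input and output functions. Its worst-case theory is discouraging. Anonymous (2027) studies operators of Fréchet-Hölder smoothness $\beta$ on inputs of Sobolev regularity $\alpha$. For functions of $d$ variables, that work shows that the minimax risk from $n$ samples is $(\log n)^{-2\alpha\beta/d}$ up to iterated logarithms, and that Transformers attain it. It leaves open which structures permit faster rates.

The experiments of that work suggest a candidate. Its Kuramoto-Sivashinsky, Burgers and reaction-diffusion operators all come from *local evolutions*: each is a composition of short-time maps, and a short-time map couples only nearby points. These properties are known for many systems whose equations are not. They raise three questions:

**Q1.** Does locality remove the curse of data complexity at finite smoothness, when nothing is known about the governing equation?

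**Q2.** Exactly how much regularity does this require?

**Q3.** Which estimators can exploit locality from endpoint data?

We measure locality by an order $m$, meaning that influence spreads over a distance $t^{1/m}$ in time $t$. Thus $m=1$ for waves, $m=2$ for diffusion, and $m=4$ for the Kuramoto-Sivashinsky equation. The product $\alpha\beta$, which sets the exponent of the logarithmic rate, turns out to decide whether the rate is logarithmic at all. Our contributions are as follows.

1. **Sharp threshold.** For systems with at least two components, the minimax risk is algebraic in $n$ if $\alpha\beta>m$, and is of order $(\log n)^{-2\alpha\beta/d}$ if $\alpha\beta<m$ (Theorem 6). The algebraic exponent does not depend on the stability constants.

2. **Embedding theorem.** If $\alpha\beta<m$, every Fréchet-Hölder operator with $H^\alpha$ outputs is realized by a local evolution with the same smoothness and regularity (Theorem 2). Below the threshold, locality therefore does not improve even the power of the logarithm.

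3. **The value of an energy estimate.** An $L^2$ energy estimate is worth exactly one Fréchet derivative: it moves the threshold to $\alpha(\beta+1)=m$. We prove this for $\beta=1$, and whenever $2m\le d(\beta+1)\min\{1,\beta-1\}$. For $m=1$ and $\beta=2$, the critical regularity is $\alpha=1/3$ in every dimension.

4. **Transformers and linear estimators.** Under an energy estimate and $2\alpha>m$, sliding-window Transformers of polynomial size attain an algebraic rate (Theorems 3 and 4). No linear estimator does so, even for scalar reaction-diffusion equations (Theorem 7).

### 1.1 Related work

**Theory of neural operators.** Lower bounds for finitely smooth operators are given by Kovachki et al. (2024), Lanthaler & Stuart (2026), Adcock et al. (2025), Liu (2026) and Anonymous (2027). These bounds concern classes without a locality constraint. Algebraic rates are known for holomorphic operators (Reinhardt et al., 2024; Hoang et al., 2026) and for classes defined by their approximability by an architecture (Kovachki et al., 2024). Brugiapaglia et al. (2026) list the identification of practically relevant classes with algebraic sample complexity as an open problem.

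**Emulation of PDE solvers.** The closest positive results build networks from numerical schemes (Kovachki et al., 2021; Chen et al., 2025; Schaeffer, 2026). In particular, Chandramoorthy et al. (2026) obtain polynomial sample complexity over classes of evolution operators that are well approximated by spectral methods. These works start from an equation or a discretization of prescribed form. Our classes prescribe neither, and we locate the regularity at which algebraic rates become impossible.

**Theory of Transformers.** Takakura & Suzuki (2023) obtain algebraic rates under anisotropic smoothness, and Yan et al. (2026) for inputs of low intrinsic dimension. Our inputs fill a Sobolev ball. We use the positional attention heads of Takakura & Suzuki (2023) and Anonymous (2027), and the gating device of the latter.

**Ideas from analysis.** Axioms of composition and locality were used by Alvarez et al. (1993) to derive PDEs. Our error propagation follows the classical consistency and stability argument, and the scheme behind Theorem 3 is of Lagrange-Galerkin type (Morton et al., 1988). The two threshold conditions have the same form as those in Young (1936) and in the proof of Onsager's energy conservation criterion by Constantin et al. (1994). Building a machine from interactions across scales is in the spirit of Tao (2016).

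## 2 PROBLEM SETUP

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\mathcal X=L^2(\mathbb T^d;\mathbb R^q)$, with norm $\|\cdot\|$. We write $\|\cdot\|_A$ for the $L^2$ norm on a set $A$. Let $\|u\|_{H^\alpha}^2=\sum_k(1+|k|^2)^\alpha|\hat u_k|^2$, and put
$$\Omega_R^\alpha=\{u:\|u\|_{H^\alpha}\le R\},\qquad \mathcal O=\{u:\|u\|<3R\}.$$
For $\beta\ge1$, let $k_\beta=\lceil\beta\rceil-1$. The Fréchet-Hölder norm $\|\Psi\|_{\mathcal H^\beta}$ is the maximum of the supremum norms of $\Psi,\mathcal D\Psi,\dots,\mathcal D^{k_\beta}\Psi$ and the $(\beta-k_\beta)$-Hölder constant of $\mathcal D^{k_\beta}\Psi$. The case $\beta=1$ describes bounded Lipschitz maps.

**Definition 1 (Local evolution).** *Let $\alpha>0$ and $\beta,m,B,R\ge1$. The class $\mathcal S$ consists of all families $S=(S_{t,s})_{0\le s<t\le1}$ of maps $\mathcal X\to\mathcal X$ with the following properties.*

- *(E1) Composition. $S_{t,r}\circ S_{r,s}=S_{t,s}$ for $s<r<t$.*
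- *(E2) Smoothness. The restriction of $S_{t,s}$ to $\mathcal O$ has $\mathcal H^\beta$ norm at most $B$.*
- *(E3) Locality. If $u,v\in\mathcal O$ agree almost everywhere within distance $r$ of a cube $A$, then*
$$\|S_{t,s}u-S_{t,s}v\|_A\le B\exp\Big(-\frac{r}{B(t-s)^{1/m}}\Big).$$
- *(E4) Regular trajectories. $S_{t,0}(\Omega_1^\alpha)\subset\Omega_R^\alpha$ for all $t$.*

*The subclass $\mathcal S_+$ consists of the families that also satisfy*

- *(E5) Energy estimate. $\|S_{t,s}u-S_{t,s}v\|\le e^{B(t-s)}\|u-v\|$ for $u,v\in\mathcal O$.*

The target operator is the endpoint map $\Psi_S=S_{1,0}$ on $\Omega_1^\alpha$. We call $S$ *homogeneous* if $S_{t,s}$ depends only on $t-s$ and commutes with translations.

**Remark 1.** Definition 1 requires neither a generator nor any continuity of the dynamics in time or position. Section 5 verifies it for several PDEs.

### 2.1 Transformer architecture

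**Embedding layer.** For an integer $G\ge4$, divide $\mathbb T^d$ into cubes $Q_c$ of side $1/G$, indexed by $c\in\mathbb Z_G^d$. The $\mathbb R^q$-valued polynomials of degree less than $\alpha$ form a space of dimension
$$J=q\binom{\lceil\alpha\rceil-1+d}{d}.$$
Let $\Pi_G$ be the orthogonal projection onto the functions that are such polynomials on every cube. Token $c$ contains the $J$ coefficients of $\Pi_Gx$ on $Q_c$, in the translate of a fixed orthonormal basis. It also contains $3^dJ$ zeros and a positional encoding, which consists of an integer label of $c$ in $\{1,\dots,G^d\}$ and the numbers $\cos(2\pi c_i/G)$, $\sin(2\pi c_i/G)$.

**Self-attention and FNN layers.** A block applies residual softmax self-attention with $3^d$ heads over the window $c+\{-1,0,1\}^d$, followed by a position-wise ReLU network. After the last block, the first $J$ entries of the tokens are read as a piecewise polynomial, which is projected radially onto $\{\|u\|\le R\}$.

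The class $\mathcal T(G,M,W,b)$ consists of the Transformers with $M$ blocks, at most $W$ neurons and nonzero weights per block, and weights in $2^{-b}\mathbb Z\cap[-2^b,2^b]$. It is finite, with
$$\log|\mathcal T|\lesssim MW(b+\log W).\tag{1}$$
If all blocks share their weights, the factor $M$ is absent. The token dimension, the window and the number of heads do not depend on the accuracy.

## 3 APPROXIMATION ERROR ANALYSIS

Let $\mathcal N(\epsilon,\mathcal S)$ be the least number of Borel maps needed to approximate every $\Psi_S$, $S\in\mathcal S$, within $\epsilon$ uniformly on $\Omega_1^\alpha$. Put
$$\sigma_*=\min\Big\{\alpha,\frac d2,\frac{(\beta-1)d}2\Big\},\qquad a_0=\alpha(\beta+1)+d+m,\qquad p_0=m+d+a_0\Big(J+\frac{2\beta d}\alpha\Big).$$

**Theorem 1 (Metric entropy above the threshold).** *For $\epsilon\in(0,1)$, the following hold.*

*(i) If $\alpha\beta>m$, then $\log\mathcal N(\epsilon,\mathcal S)\lesssim\epsilon^{-p}$ for every $p>p_0/(\alpha\beta-m)$.*

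*(ii) If $\alpha\beta+\sigma_*>m$, then $\log\mathcal N(\epsilon,\mathcal S_+)\lesssim\epsilon^{-p}$ for every $p>2p_0/(\alpha\beta+\sigma_*-m)$.*

The proof is in Appendix B. During a time step of length about $\ell^m$, the evolution sees only a patch of size $\ell$. The state is within $\ell^\alpha$ of a polynomial on such patches, and these polynomials form a space of *fixed* dimension. Taylor expansions at polynomially many base points therefore determine a step up to an error $\ell^{\alpha\beta}$. The $\ell^{-m}$ steps contribute $\ell^{\alpha\beta-m}$ in total. An energy estimate tests each error against a difference of regular trajectories, which gains a further factor $\ell^{\sigma_*}$.

The next theorem shows that this accumulation of errors is real.

**Theorem 2 (Embedding below the threshold).** *Let $q\ge2$ and $\alpha\beta<m$. There are a cube $Q$ disjoint from $-Q$, a smooth cutoff $\chi$ supported in $Q$ and equal to one on a smaller cube, and constants $c_0\in\{1,2^{-1/2}\}$, $R_*$ and $B_*(R)$ with the following property. Suppose that $R\ge R_*$ and $B\ge B_*(R)$. Let $F:L^2(Q)\to L^2(-Q)$ satisfy $\|F\|_{\mathcal H^\beta}\le1$ and $\sup_a\|F(a)\|_{H^\alpha}\le1$, where $F(a)$ is extended by zero. Then there is $S\in\mathcal S$ such that, for all $x=(x^1,\dots,x^q)\in\mathcal X$,*
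$$\Psi_S(x)=\big(c_0F(c_0\chi x^1),0,\dots,0\big)\quad\text{on }-Q.$$
*If $\alpha(\beta+1)<m$, the same statement holds with $\mathcal S_+$ in place of $\mathcal S$.*

The proof is in Appendix D. The evolution repeatedly shrinks a copy of the input to the origin, where applying $F$ does not violate locality. It does so at the times of a Cantor set. Between visits it refreshes the small copies from larger ones, so a perturbation at scale $\ell$ is amplified by $\ell^{-\alpha}$ only for a time of about $\ell^m$. The Fréchet-Hölder norm is then controlled by the sum of $\ell^{m-\alpha\beta}$ over scales.

**Theorem 3 (Transformer approximation).** *Let $2\alpha>m$ and*
$$p>\frac{m+d+p_1}{\alpha-m/2},\qquad p_1=\frac{3^dJ}{\beta}\Big(\alpha+\frac{m+d}2\Big).$$
*For every $\epsilon\in(0,1)$, there is a class $\mathcal T_\epsilon=\mathcal T(G,M,W,b)$ with $MW+\log|\mathcal T_\epsilon|\lesssim\epsilon^{-p}$ such that*
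$$\sup_{S\in\mathcal S_+}\ \min_{\varphi\in\mathcal T_\epsilon}\ \sup_{x\in\Omega_1^\alpha}\|\varphi(x)-\Psi_S(x)\|\le\epsilon.$$
*For homogeneous evolutions the blocks can share their weights, and then $W+\log|\mathcal T_\epsilon|\lesssim\epsilon^{-p}$ for every $p>p_1/(\alpha-m/2)$.*

The proof is in Appendix B.3. Each block performs one time step. Projection errors are orthogonal to the computed state, so their squares add, which gives the condition $2\alpha>m$.

## 4 GENERALIZATION ERROR ANALYSIS

### 4.1 Generalization error upper and lower bounds

The data are $y_i=\Psi_S(x_i)+\varepsilon_i$, $i\le n$. The inputs are i.i.d. from an unknown law $\nu$ on $\Omega_1^\alpha$. The errors are i.i.d., centered, independent of the inputs, and satisfy $\mathbb E\exp(\|\varepsilon_i\|/\kappa_\varepsilon)\le2$. For a class $\mathcal A$ of evolutions, define
$$\mathfrak M_n(\mathcal A)=\inf_{\hat\Psi}\ \sup\ \mathbb E\|\hat\Psi-\Psi_S\|_{L^2(\nu)}^2,$$
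where the infimum is over measurable estimators and the supremum is over $S\in\mathcal A$, $\nu$ and the noise law.

**Theorem 4 (Upper bounds).** *Under either part of Theorem 1, the minimax risk of the corresponding class is $O(n^{-2/(2+p)})$. Under Theorem 3, least squares over $\mathcal T_\epsilon$ with $\epsilon=n^{-1/(2+p)}$ has worst-case risk $O(n^{-2/(2+p)})$. For all parameters, $\mathfrak M_n(\mathcal S)\lesssim(\log n)^{-2\alpha\beta/d}$.*

**Theorem 5 (Minimax lower bound).** *Let $q\ge2$, $R\ge R_*$ and $B\ge B_*(R)$. If $\alpha\beta<m$, then $\mathfrak M_n(\mathcal S)\gtrsim(\log n)^{-2\alpha\beta/d}$. If $\alpha(\beta+1)<m$, the same bound holds for $\mathcal S_+$. Both bounds hold even without noise.*

The proofs are in Appendices C and D.2.

### 4.2 The phase transition

**Theorem 6 (Sharp thresholds).** *Let $q\ge2$, $R\ge R_*$ and $B\ge B_*(R)$. There is $c>0$, depending only on $(\alpha,\beta,m,d,q)$, such that*
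$$\mathfrak M_n(\mathcal S)\ \begin{cases}\lesssim n^{-c},&\alpha\beta>m,\\ \asymp(\log n)^{-2\alpha\beta/d},&\alpha\beta<m.\end{cases}$$
*If $\beta=1$ or $2m\le d(\beta+1)\min\{1,\beta-1\}$, then also*
$$\mathfrak M_n(\mathcal S_+)\ \begin{cases}\lesssim n^{-c},&\alpha(\beta+1)>m,\\ \asymp(\log n)^{-2\alpha\beta/d},&\alpha(\beta+1)<m.\end{cases}$$
*The conditions on $q$, $R$ and $B$ are needed only for the lower bounds.*

*Proof.* Given Theorems 4 and 5, only the algebraic bound for $\mathcal S_+$ needs an argument. Let $\alpha>\alpha_c:=m/(\beta+1)$. If $\beta=1$, Theorem 3 applies. Otherwise the hypothesis gives $\sigma_*\ge\alpha_c$. Hence $\alpha\beta+\sigma_*>m$, and Theorem 1(ii) applies. □

## 5 PDE SOLUTION OPERATORS

**Proposition 1 (Examples).** *Let $f(t,z,u)$ be measurable and 1-Lipschitz in $u$, with $|f(t,z,0)|\le1$. The following flows satisfy (E1)–(E3) and (E5), with $B$ independent of $f$:*

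*(a) reaction-diffusion systems $\partial_tu=\Delta u+f(t,z,u)$, with $m=2$ and $\beta=1$;*

*(b) systems $\partial_tu=\sum_iA_i\partial_iu+f(t,z,u)$ with constant symmetric matrices $A_i$, with $m=1$ and $\beta=1$;*

*(c) the viscous Burgers equation ($m=2$) and the Kuramoto-Sivashinsky equation ($m=4$) on $\mathbb T$, with every $\beta\ge1$.*

*In case (a), (E4) holds for every $\alpha<2$, with $R$ independent of $f$.*

In the other cases, (E4) is the usual propagation of Sobolev regularity. For Kuramoto-Sivashinsky with $\alpha>2$, taking $\beta$ large shows that weight-sharing Transformers attain the rate $n^{-c}$ for every $c<1$. In case (a) with $\alpha=3/2$, Transformers attain an algebraic rate although $f$ is merely measurable in time and position.

Call an estimator *linear* if $\hat\Psi(x)=\sum_iW_iy_i$, where the bounded linear operators $W_i$ may depend on $x$, on the training inputs, and on the input and noise laws. Examples are kernel ridge regression, random features and polynomial least squares, with tuning that does not use the responses.

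**Theorem 7 (Linear estimators).** *Let $d=q=1$, $\alpha=3/2$, and let $k\ge1$ be an integer. Consider equation (a) with all partial derivatives of $f$ of order at most $k$ bounded by one. For large $n$, every linear estimator has worst-case risk at least $c_k(\log n)^{-4(k+1)(k+8)}$ over these equations, input laws and noise laws, where $c_k>0$.*

Both results are proved in Appendix E.

## 6 CONCLUSIONS

Locality removes the curse of data complexity when $\alpha\beta>m$ and leaves the minimax rate unchanged when $\alpha\beta<m$. In the range of Theorem 6, an energy estimate replaces $\beta$ by $\beta+1$ in this criterion.

We do not settle the cases of equality, or the threshold for $\mathcal S_+$ outside that range, and we do not claim that the algebraic exponents are optimal. The evolutions of Theorem 2 have two active components, are non-autonomous and jump in time. Networks of polynomial size are obtained only under the hypotheses of Theorem 3, and optimization is not analyzed.

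## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been checked by a proof assistant.

## A SUPPORTING DEFINITIONS

Constants denoted by $C$ or hidden in $\lesssim$ depend only on the fixed parameters. Since $\mathcal O$ is convex and $\beta\ge1$, a map $T$ as in (E2) is $B$-Lipschitz on $\mathcal O$. Its Taylor polynomial $T^P$ of degree $k_\beta$ at $P\in\mathcal O$ satisfies
$$\|T(v)-T^P(v)\|\le B\|v-P\|^\beta,\qquad v\in\mathcal O.\tag{2}$$

Let $Q_c^*$ be the cube of side $3/G$ concentric with $Q_c$. Let $\rho_c(u)$ be the $L^2(Q_c^*)$ distance from $u$ to the polynomials of degree less than $\alpha$. The Bramble-Hilbert lemma of integer or fractional order (Dupont & Scott, 1980) bounds $\rho_c(u)$ by $CG^{-\alpha}|u|_{H^\alpha(Q_c^*)}$. The cubes $Q_c^*$ have bounded overlap, so
$$\|u-\Pi_Gu\|^2\le\sum_c\rho_c(u)^2\lesssim G^{-2\alpha},\qquad u\in\Omega_R^\alpha.\tag{3}$$

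We use the tolerance, number of time steps and step maps
$$\eta=G^{-a_0},\qquad N=\lceil(Ba_0G\log G)^m\rceil,\qquad T_k=S_{k/N,(k-1)/N}.$$
Applying (E3) with $r=1/G$ gives
$$\|T_ku-T_k(\mathbb 1_{Q_c^*}u)\|_{Q_c}\le B\eta,\qquad u\in\mathcal O.\tag{4}$$

Finally, we use the volumetric bound: a ball of radius $C$ in a $D$-dimensional normed space contains a $\delta$-net of size at most $(1+2C/\delta)^D$.

## B APPROXIMATION ERROR ANALYSIS

### B.1 Key comparison result

**Lemma 1.** *The class $\mathcal S$ can be divided into at most $\exp(CG^{p_0}\log^{m+1}G)$ groups with the following property. If $S,S'$ lie in one group and $u,T_ku\in\Omega_R^\alpha$, then, for every $c$,*
$$\|T_ku-T_k'u\|_{Q_c}\lesssim\rho_c(u)^\beta+\eta.$$

*Proof.* **Step 1. Construct the groups.** Let $\Pi'=\Pi_{GG'}$ with $G'=\lceil\eta^{-1/\alpha}\rceil$. By (3), $\|u-\Pi'u\|\lesssim\eta$ on $\Omega_R^\alpha$. The functions in the range of $\Pi'$ that are supported in $Q_c^*$ form a space $V_c$ of dimension $D\lesssim\eta^{-d/\alpha}$.

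Among the polynomials of degree less than $\alpha$ on $Q_c^*$, extended by zero, choose an $\eta$-net $\mathcal P_c$ of the $L^2$ ball of radius $R$, with $|\mathcal P_c|\lesssim\eta^{-J}$. For $k\le N$, $c\in\mathbb Z_G^d$ and $P\in\mathcal P_c$, define
$$\pi_{k,c,P}(v,w)=\|T_k^P(v)-w\|_{Q_c}^2,\qquad v,w\in V_c,\quad\|v\|,\|w\|\le R.$$
This is a real polynomial of degree at most $2\beta$ in $2D$ variables, bounded by a constant. It lies in a space of dimension at most $(2D+1)^{2\beta}$.

Partition the relevant ball of that space into $\exp(CD^{2\beta}\log G)$ sets of diameter at most $\eta^2$ in the supremum norm. Put two evolutions in the same group if their polynomials lie in the same set for every $(k,c,P)$. The logarithm of the number of groups is
$$\lesssim NG^d\eta^{-J}D^{2\beta}\log G\lesssim G^{p_0}\log^{m+1}G.$$

**Step 2. Compare two members.** Put $v=\mathbb 1_{Q_c^*}\Pi'u$, $w=\mathbb 1_{Q_c}\Pi'T_ku$ and $e=\rho_c(u)^\beta+\eta$. The best polynomial approximation of $u$ on $Q_c^*$ has norm at most $R$, so some $P\in\mathcal P_c$ satisfies $\|v-P\|\le\rho_c(u)+C\eta$. By (4), the Lipschitz bound and (2),
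$$\|T_ku-T_k^P(v)\|_{Q_c}+\|T_k'u-(T_k')^P(v)\|_{Q_c}\lesssim e.$$
Since $\|T_ku-w\|_{Q_c}\lesssim\eta$, it follows that $\pi_{k,c,P}(v,w)\lesssim e^2$. The corresponding value for $S'$ differs by at most $\eta^2$, so $\|(T_k')^P(v)-w\|_{Q_c}\lesssim e$. The triangle inequality gives the claim. □

### B.2 Proof of Theorem 1

Let $S,S'$ lie in one group, and let $x\in\Omega_1^\alpha$. Denote their states at time $k/N$ by $u_k$ and $u_k'$, with $u_0=u_0'=x$. All these states lie in $\Omega_R^\alpha$. Put $\zeta_k=u_k-T_k'u_{k-1}$. Lemma 1 gives
$$\|\zeta_k\|_{Q_c}\lesssim\rho_c(u_{k-1})^\beta+\eta.\tag{5}$$

**Step 1. Part (i).** By (3), (5) and $\beta\ge1$, we have $\|\zeta_k\|\lesssim G^{-\alpha\beta}$. In particular, $u_k-\zeta_k\in\mathcal O$ for large $G$. With $S'_{1,1}$ the identity, (E1) gives
$$u_N'-u_N=\sum_{k=1}^N\big\{S'_{1,k/N}(u_k-\zeta_k)-S'_{1,k/N}(u_k)\big\}.$$
Each $S'_{1,k/N}$ is $B$-Lipschitz on $\mathcal O$. Therefore
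$$\|\Psi_S(x)-\Psi_{S'}(x)\|\lesssim NG^{-\alpha\beta}\lesssim G^{m-\alpha\beta}\log^mG.$$
Choose the least admissible $G$ that makes this error at most $\epsilon$, and take one endpoint map from each group. This proves (i).

**Step 2. Part (ii).** Now let $S,S'\in\mathcal S_+$, and put $w_k=u_k-u_k'$. Since $w_k-\zeta_k=T_k'u_{k-1}-T_k'u_{k-1}'$, (E5) yields
$$\|w_k\|^2\le\|w_k-\zeta_k\|^2+2\langle w_k,\zeta_k\rangle\le e^{2B/N}\|w_{k-1}\|^2+2\langle w_k,\zeta_k\rangle.\tag{6}$$
Take $\sigma\in[0,\sigma_*]$ with $\sigma<d/2$. Define conjugate exponents by $1/r=1/2-\sigma/d$ and $1/r'=1/2+\sigma/d$. We use three facts:

- Since $\sigma\le\alpha$, Sobolev embedding gives $\|w_k\|_{L^r}\lesssim1$.
- Hölder's inequality gives $\|w_k\|_{Q_c}\le G^{-\sigma}\|w_k\|_{L^r(Q_c)}$.
- Since $\sigma\le(\beta-1)d/2$, we have $\beta r'\ge2$.

Together with (3) and (5), they imply
$$|\langle w_k,\zeta_k\rangle|\lesssim G^{-\sigma}\Big(\sum_c\rho_c(u_{k-1})^{\beta r'}\Big)^{1/r'}+G^{d/2}\eta\lesssim G^{-\sigma-\alpha\beta}.$$
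Iterating (6) gives $\|w_N\|^2\lesssim G^{m-\alpha\beta-\sigma}\log^mG$. Take $\sigma$ sufficiently close to $\sigma_*$ and conclude as in Step 1, with representatives in $\mathcal S_+$. □

### B.3 Proof of Theorem 3

We use the following consequence of Schmidt-Hieber (2020, Theorem 5). A function of bounded $\mathcal H^\beta$ norm on a fixed cube of $\mathbb R^r$ is approximated uniformly within $\delta\in(0,1/2)$ by a ReLU network with bounded weights, depth $O(\log(1/\delta))$, and $O(\delta^{-r/\beta}\log(1/\delta))$ neurons and nonzero weights.

Such a network is Lipschitz in its weights with constant $\exp(C\log^2(1/\delta))$. We may therefore round its weights to $O(\log^2(1/\delta))$ bits at the cost of a further error $\delta$. Put $\delta=G^{-\alpha-d/2}N^{-1/2}$, and note that $\eta\lesssim\delta$.

**Step 1. Construct the self-attention layer.** Suppose that the tokens represent a piecewise polynomial $U$ with $\|U\|\le2R$. For $e\in\{-1,0,1\}^d$, give head $e$ the score
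$$\omega\sum_{i=1}^d\cos\frac{2\pi(c_i'-c_i-e_i)}G$$
between query $c$ and key $c'$. This score is bilinear in the positional encodings. Within the window it is maximal at $c'=c+e$, with a gap of at least $8\omega/G^2$. Rounding the weights changes it by $O(1)$.

With $\omega=CG^2\log(1/\delta)$, the heads thus copy the $3^dJ$ coefficients of $\mathbb 1_{Q_c^*}U$ into the empty entries of token $c$, with error at most $\delta$.

**Step 2. Construct the FNN layer.** For a piecewise polynomial $v$ supported in $Q_c^*$, let $\Phi_{k,c}(v)\in\mathbb R^J$ be the coefficients of $\Pi_GT_kv$ on $Q_c$. Multiply this map by a smooth cutoff that equals one for $\|v\|\le2R$ and vanishes for $\|v\|\ge5R/2$. The product has bounded $\mathcal H^\beta$ norm on $\mathbb R^{3^dJ}$. Approximate it within $\delta$ on $[-3R,3R]^{3^dJ}$.

Run these $G^d$ networks in parallel and select the one belonging to the current token. For integer labels $\iota,\iota'$, the indicator of equality is $\vartheta=(1-|\iota-\iota'|)_+$. For $|y|\le\Gamma$,
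$$\vartheta y=(y+\Gamma(\vartheta-1))_+-(-y+\Gamma(\vartheta-1))_+.$$
Hence the selection is exact. The layer also resets the auxiliary entries to zero and retains the positional encoding. By (4), the resulting block $\mathcal B_k$ satisfies
$$\|\mathcal B_kU-\Pi_GT_kU\|\le\delta':=CG^{d/2}\delta\qquad\text{whenever }\|U\|\le2R.$$

**Step 3. Propagate the error.** Let $u_k$ be the exact states, and put $U_0=\Pi_Gx$, $U_k=\mathcal B_kU_{k-1}$ and $e_k=\|U_k-\Pi_Gu_k\|$. Let $h=CG^{-\alpha}$ bound the projection errors in (3). Orthogonality gives $\|U_k-u_k\|^2\le e_k^2+h^2$. As long as $\|U_{k-1}\|\le2R$, (E5) implies
$$e_k\le e^{B/N}(e_{k-1}^2+h^2)^{1/2}+\delta'.$$
Induction and the triangle inequality in $\mathbb R^2$ give
$$e_k\le e^{Bk/N}(\sqrt k\,h+k\delta')\lesssim G^{m/2-\alpha}\log^{m/2}G.$$
For large $G$ this is at most $R$, which keeps $\|U_k\|\le2R$ and closes the induction. The final radial projection does not increase the distance to $u_N$.

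**Step 4. Count the parameters.** We have $M=N$, $W\lesssim G^d\delta^{-3^dJ/\beta}\log G$ and $b\lesssim\log^2G$. By (1), both $MW$ and $\log|\mathcal T|$ are at most $G^{m+d+p_1}$ times a power of $\log G$. Choosing $G$ to make the error at most $\epsilon$ proves the first claim.

For homogeneous $S$, the map $\Phi_{k,c}$ is independent of $k$ and $c$. No selection is needed and all blocks coincide, which removes the factors $N$ and $G^d$. □

## C GENERALIZATION ERROR ANALYSIS

The following oracle inequality is standard. We include its proof for Hilbert-valued responses.

**Lemma 2.** *Let $\mathcal G$ be a finite class of Borel maps. Suppose that its members and the target $\Psi$ are bounded by $\Gamma$ on $\Omega_1^\alpha$, and put $\mathcal R(g)=\|g-\Psi\|^2_{L^2(\nu)}$. The least-squares estimator $\hat g$ satisfies*
$$\mathbb E\mathcal R(\hat g)\le2\min_{g\in\mathcal G}\mathcal R(g)+C(\Gamma,\kappa_\varepsilon)\frac{\log|\mathcal G|}n.$$

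*Proof.* Let $Z_i(g)=\|g(x_i)-y_i\|^2-\|\varepsilon_i\|^2$. Then $\mathbb EZ_i(g)=\mathcal R(g)$ and
$$|Z_i(g)|\le2\|g(x_i)-\Psi(x_i)\|(\Gamma+\|\varepsilon_i\|).$$
The inequality $e^y\le1+y+y^2e^{|y|}$ and independence give, for a sufficiently small $\lambda=\lambda(\Gamma,\kappa_\varepsilon)>0$,
$$\mathbb Ee^{-\lambda Z_i(g)}\le1-\lambda\mathcal R(g)+C\lambda^2\mathcal R(g)\le e^{-\lambda\mathcal R(g)/2}.$$
By Jensen's inequality,
$$\mathbb E\max_g\Big\{\frac n2\mathcal R(g)-\sum_iZ_i(g)\Big\}\le\frac{\log|\mathcal G|}\lambda.$$
The claim follows because $\hat g$ minimizes $\sum_iZ_i(g)$. □

**Proof of Theorem 4.** Apply Lemma 2 to the nets of Theorem 1 or to $\mathcal T_\epsilon$. The risk is $O(\epsilon^2+\epsilon^{-p}/n)$, which gives the algebraic bounds.

For the last claim, recall that the $L^2$ metric entropy of $\Omega_1^\alpha$ at radius $r$ is $O(r^{-d/\alpha})$ (Birman & Solomjak, 1967). Partition this ball into at most $\sqrt n$ Borel sets of diameter at most $r\asymp(\log n)^{-\alpha/d}$. Choose a projection $\Pi=\Pi_G$ of polylogarithmic rank with error at most $r^\beta$ on $\Omega_R^\alpha$.

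On a set containing a point $P$, (2) shows that $\Psi_S(x)$ is within $Cr^\beta$ of $\Pi\Psi_S^P(\Pi x)$. These polynomial maps are uniformly bounded on the unit ball and lie in a space of polylogarithmic dimension. Choosing from an $r^\beta$-net on each set produces a class with logarithmic size $\sqrt n(\log n)^{O(1)}$. Lemma 2 gives risk $O(r^{2\beta})$. □

## D MINIMAX LOWER BOUND

### D.1 Proof of Theorem 2

We treat the two assertions together. Case I is the assertion for $\mathcal S$, and Case II is the assertion for $\mathcal S_+$.

For $r_0\in(0,1/2)$, put $\alpha'=(\alpha/m)\log_2(1/r_0)$. Since $\alpha'\to\alpha/m$ as $r_0\to1/2$, we can choose $r_0$, $\theta$ and $\gamma>0$ such that
$$\alpha'<\theta,\qquad\theta\beta+\gamma<1,\qquad\text{and }\gamma=\theta\text{ in Case II}.\tag{7}$$
In Case II this implies $\theta<1/2$. The proof has six steps.

**Step 1. Construct the schedule.** Starting from $[1/3,2/3]$, repeatedly keep the two end subintervals of relative length $r_0$. Let $\mathcal C$ be the resulting Cantor set. Let $\mu$ be the measure that gives mass $2^{-i}$ to each interval of stage $i$. It has no atoms and is invariant under $t\mapsto1-t$.

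The gap removed from an interval of stage $i$ has half-length $\delta_0r_0^i$, where $\delta_0=(1-2r_0)/6$. Define
$$\lambda(t)=\min\Big\{1,\frac{\operatorname{dist}(t,\mathcal C)}{\delta_0}\Big\}^{1/m},\qquad\lambda_i=r_0^{i/m},$$
$$j(t)=\inf\{i\ge0:\lambda_i\le\lambda(t)\},\qquad j(s,t)=\min_{s\le\tau\le t}j(\tau).$$
Thus $j(0)=j(1)=0$, and $j(t)=\infty$ exactly on $\mathcal C$. For $s<t$, the number $j(s,t)$ is finite, and $j(s,t)=j(s,r)\wedge j(r,t)$ for $s<r<t$.

An interval that meets two intervals of stage $i$ contains the midpoint of a gap at which $j<i$. Hence $[s,t]$ meets at most one interval of stage $j(s,t)$, and
$$\mu([s,t])\le2^{-j(s,t)}.\tag{8}$$
It follows that
$$\mu_i(s):=\mu\{\tau>s:j(s,\tau)=i\}\le2^{-i}.$$
By the minimum rule above, $\mu_i(s)=\mu_i(t)$ whenever $i<j(s,t)$.

**Step 2. Construct a linear system.** Let $\ell_s$ be the $\ell^2$ space over the integers $0\le i\le j(s)$. To $a\in\ell_s$ we associate a sequence $\xi$, called its *profile* at time $s$.

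In Case I, put $\xi_i=2^{\theta i}a_i$ and $w_i(s)=4^{-\theta i}$.

In Case II, put $\omega_i=4^{-\theta i}$ for $i\le j(s)$, and $\omega_{j(s)+1}=0$ if $j(s)$ is finite. Define the profile by
$$(\omega_i+\mu_i(s))\,\xi_i=\sqrt{w_i(s)}\,a_i+\omega_{i+1}\xi_{i+1},\qquad w_i(s)=\omega_i+\mu_i(s)-\omega_{i+1}.\tag{9}$$
Here $w_i(s)\asymp4^{-\theta i}$, because $\mu_i(s)\le2^{-i}\le4^{-\theta i}$. In the variables $\tilde\xi_i=2^{-\theta i}\xi_i$, equation (9) reads
$$\tilde\xi_i=c_ia_i+c_i'\tilde\xi_{i+1},\qquad c_i\asymp1,\quad0\le c_i'\le2^{-\theta}.$$
A Neumann series gives a unique solution $\tilde\xi\in\ell_s$.

In both cases, $a\mapsto(2^{-\theta i}\xi_i)_i$ is an isomorphism of $\ell_s$, and it and its inverse are bounded uniformly in $s$. It preserves nonnegativity, and $\xi_i$ depends only on the entries $a_k$ with $k\ge i$.

For $s<t$ and $j=j(s,t)$, define $L_{t,s}a=\xi_j$. Let $A_{t,s}a\in\ell_t$ be the vector whose profile at time $t$ is $(\xi_{i\wedge j})_i$. The definitions give
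$$A_{t,r}A_{r,s}=A_{t,s},\qquad L_{t,r}A_{r,s}=L_{t,s}.\tag{10}$$
The isomorphism bounds and (8) give
$$\|A_{t,s}\|\lesssim1,\qquad\|L_{t,s}\|\lesssim2^{\theta j}\le\mu([s,t])^{-\theta}.\tag{11}$$
Moreover,
$$(A_{t,s}a)_i=a_i\quad(i<j),\qquad(A_{t,s}a)_i=\sqrt{w_i(t)}\,\xi_j\quad(i\ge j).\tag{12}$$
For $i<j$ in Case II, this holds because $\xi_i$, $\xi_{i+1}$ and the coefficients in (9) are the same at times $s$ and $t$. Thus $A_{t,s}$ is block diagonal for the splitting into indices $i<j$ and $i\ge j$, and is the identity on the first block.

**Step 3. Prove an energy inequality in Case II.** The Cauchy-Schwarz inequality applied to (9) gives
$$(\omega_i+\mu_i(s))\,\xi_i^2\le a_i^2+\omega_{i+1}\xi_{i+1}^2.$$
Summing over $i\ge j=j(s,t)$ yields
$$\omega_j\xi_j^2+\sum_{i\ge j}\mu_i(s)\xi_i^2\le\sum_{i\ge j}a_i^2.$$
The sum on the left is the $\mu$-integral of $|L_{\tau,s}a|^2$ over $\{\tau>s:j(s,\tau)\ge j\}$. Splitting at $\tau=t$, it equals
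$$\int_s^t|L_{\tau,s}a|^2\,d\mu(\tau)+\xi_j^2\sum_{i\ge j}\mu_i(t).$$
Since $\sum_{i\ge j}w_i(t)=\omega_j+\sum_{i\ge j}\mu_i(t)$, (12) now gives
$$\|A_{t,s}a\|^2+\int_s^t|L_{\tau,s}a|^2\,d\mu(\tau)\le\|a\|^2.\tag{13}$$

**Step 4. Insert the operator $F$.** Let $A^\gamma,L^\gamma$ be the maps of Step 2 with $\gamma$ in place of $\theta$. Since $\ell_{1-t}=\ell_t$, we can define their time-reversed adjoints
$$A'_{t,s}=(A^\gamma_{1-s,1-t})^*:\ell_s\to\ell_t,\qquad L'_{t,\tau}=(L^\gamma_{1-\tau,1-t})^*:\mathbb R\to\ell_t.$$
By (10), $A'_{t,r}A'_{r,s}=A'_{t,s}$ and $A'_{t,r}L'_{r,\tau}=L'_{t,\tau}$. All these scalar matrices act on Hilbert-valued sequences with the same bounds.

For $a\in\ell_s\otimes L^2(Q)$ and $b\in\ell_s\otimes L^2(-Q)$, define
$$\Sigma_{t,s}(a,b)=\Big(A_{t,s}a,\ \ A'_{t,s}b+\int_s^tL'_{t,\tau}F(L_{\tau,s}a)\,d\mu(\tau)\Big).\tag{14}$$
The integrand depends on $\tau$ only through $j(s,\tau)$ and $j(\tau,t)$, so the integral is a countable sum.

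Put $v_0=\mu([s,t])$. The map $\tau\mapsto\mu([s,\tau])$ sends $\mu|_{[s,t]}$ to Lebesgue measure on $[0,v_0]$. Also $\|F\circ L\|_{\mathcal H^\beta}\le\max\{1,\|L\|\}^\beta$ for every bounded linear $L$. By (11) and (7), the sum converges absolutely in $\mathcal H^\beta$, with norm at most
$$C\int_0^{v_0}v^{-\theta\beta}(v_0-v)^{-\gamma}\,dv\lesssim v_0^{1-\theta\beta-\gamma}\le1.$$
Thus $\Sigma_{t,s}$ is a uniformly bounded linear map plus a map of uniformly bounded $\mathcal H^\beta$ norm. The composition identities give $\Sigma_{t,r}\circ\Sigma_{r,s}=\Sigma_{t,s}$.

In Case II, $\Sigma_{t,s}$ is 1-Lipschitz, because it is a composition of three 1-Lipschitz maps:

- The map $(a,b)\mapsto(A_{t,s}a,\,b,\,L_{\cdot,s}a)$, whose last entry is measured in $L^2([s,t],\mu)$, is a contraction by (13).
- Applying $F$ to the last entry at each time is 1-Lipschitz.
- The map $(b,g)\mapsto A'_{t,s}b+\int_s^tL'_{t,\tau}g(\tau)\,d\mu(\tau)$ is the adjoint of the contraction (13) on $[1-t,1-s]$.

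**Step 5. Place the system in space.** Let $Q=[1/5,\kappa/5]^d$ with $1<\kappa<\min\{2^{1/m},5/4\}$. The cubes $\pm\lambda_iQ$ are then pairwise disjoint. Choose $\chi\in C_c^\infty(\operatorname{int}Q)$ with $0\le\chi\le1$ and $\chi=1$ on a smaller cube.

Let $D_\lambda g(z)=\lambda^{-d/2}g(z/\lambda)$, and define
$$E_t(a,b)=\Big(D_{\lambda(t)}(a_{j(t)}+b_{j(t)}),\ \sum_{i<j(t)}D_{\lambda_i}(a_i+b_i),\ 0,\dots,0\Big)\in\mathcal X.$$
The first component is zero when $j(t)=\infty$. The map $E_t$ is a linear isometry, so $E_t^*E_t$ is the identity. Put
$$S_{t,s}=E_t\Sigma_{t,s}E_s^*\quad(s>0),\qquad S_{t,0}x=E_t\Sigma_{t,0}E_0^*(\chi x).$$
Step 4 gives (E1), (E2) for large $B$, and (E5) in Case II.

To verify (E3), let $j=j(s,t)$ and $\Lambda=\lambda([s,t])$. Since $m\ge1$, the interval $\Lambda$ has length at most $((t-s)/\delta_0)^{1/m}$.

At either time $s$ or $t$, each entry with index $i\ge j$ is stored at a scale in $\Lambda$. This is clear for the entry in the first component. If $j\le i<j(s)$, then $\lambda(s)<\lambda_i\le\lambda_j\le\max\Lambda$, and the same argument applies at time $t$. Entries with $i<j$ keep their position and value, by (12) and its adjoint.

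The linear part of (14) acts pointwise in $z\in Q\cup(-Q)$. It therefore couples a point $\lambda z$ only to itself, or to points $\lambda'z$ with $\lambda,\lambda'\in\Lambda$.

The nonlinear term reads and writes only entries with $i\ge j$. It vanishes unless $[s,t]$ meets $\mathcal C$. In that case $0\in\Lambda$, so all these entries lie within distance $C(t-s)^{1/m}$ of the origin.

Consequently, the left side of (E3) is zero for $r>C(t-s)^{1/m}$. For smaller $r$, (E3) follows from boundedness on $\mathcal O$ after increasing $B$.

**Step 6. Verify regularity and identify the endpoint.** Let $x\in\Omega_1^\alpha$, so that $E_0^*(\chi x)=(\chi x^1,0)$. The initial profile is $\xi_*=c_0\chi x^1$, where $c_0=1$ in Case I and $c_0=2^{-1/2}$ in Case II. At every later time, all entries of the profile equal $\xi_*$. Hence
$$a_i(t)=\sqrt{w_i(t)}\,\xi_*,\qquad b_i(t)=\kappa_iF(\xi_*),\qquad\kappa_i=\sum_k\mu_k(1-t)\,\xi_k^{(i)}.$$
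Here $\xi^{(i)}\ge0$ is the profile of the $i$-th unit vector at time $1-t$, with parameter $\gamma$.

In Case I, (7) gives $\kappa_i\le2^{-(1-\gamma)i}\le2^{-\theta i}$. In Case II, summing (9) gives $\xi_0^{(i)}+\kappa_i=\sqrt{w_i(1-t)}$, so again $\kappa_i\lesssim2^{-\theta i}$.

Entry $i$ is stored at a scale of at least $\lambda_i$. Dilation therefore multiplies its $H^\alpha(\mathbb R^d)$ norm by at most $\lambda_i^{-\alpha}=2^{\alpha'i}$. The periodic and Euclidean Sobolev norms are equivalent for functions supported in $[-1/4,1/4]^d$. Thus
$$\|S_{t,0}x\|_{H^\alpha}\lesssim\sum_{i\ge0}2^{(\alpha'-\theta)i}\big(\|\xi_*\|_{H^\alpha}+\|F(\xi_*)\|_{H^\alpha}\big)\lesssim1.$$
This is (E4) for $R\ge R_*$. At $t=1$ there is a single entry, stored at scale one in the first component, and $\kappa_0=c_0$. This gives the stated endpoint formula, for every $x\in\mathcal X$. □

### D.2 Proof of Theorem 5

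We combine Theorem 2 with the usual bump construction, as in Anonymous (2027).

Take $K\asymp\log n$ disjointly supported translates $\phi_i$ of a smooth bump of width $\asymp K^{-1/d}$ inside $\{\chi=1\}$, normalized in $L^2$. Differentiation and interpolation give
$$\Big\|\sum_ic_i\phi_i\Big\|_{H^\alpha}\lesssim K^{\alpha/d}\|c\|_2.$$
For $K\ge8$, the Varshamov-Gilbert bound provides at least $2^{K/8}$ binary vectors at mutual Hamming distance at least $K/8$ (Tsybakov, 2009, Lemma 2.9). We obtain $2n$ scalar functions $v_l$ supported in $\{\chi=1\}$, with $\|v_l\|_{H^\alpha}\le1$ and mutual distances at least $r\asymp(\log n)^{-\alpha/d}$.

Fix a nonzero $\psi\in C_c^\infty(\operatorname{int}(-Q))$ and a smooth $g$ with $g(0)=1$ and $g=0$ on $[1/20,\infty)$. For $\varsigma\in\{-1,1\}^{2n}$, put
$$F_\varsigma(a)=c_1r^\beta\sum_l\varsigma_l\,g\big(\|a-c_0v_l\|^2/r^2\big)\psi.$$
The summands have disjoint supports, and the $k$-th derivative is $O(c_1r^{\beta-k})$. Interpolating between orders $k_\beta$ and $k_\beta+1$ shows that Theorem 2 applies for small $c_1$.

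Let $\nu$ be uniform on the inputs $(v_l,0,\dots,0)$, and let the signs be independent and uniform. By Step 6, the full response at input $l$ depends on $\varsigma$ only through $\varsigma_l$. With probability at least $1/2$, the test input is absent from the sample, and its sign is then independent of the data. The Bayes risk is therefore at least
$$\tfrac12(c_0c_1r^\beta\|\psi\|)^2\asymp(\log n)^{-2\alpha\beta/d}.\qquad\square$$

## E PROOFS FOR PDE SOLUTION OPERATORS

### E.1 Proof of Proposition 1

These equations are globally well posed in $L^2$, and their solutions starting in $\mathcal O$ are uniformly bounded in $L^2$. For (a) and (b) this follows from Duhamel's formula; for (c), see Temam (1997). Uniqueness gives (E1).

**Step 1. Weighted energy estimate.** We use exponential weights as in Davies (1995). Let $u,v$ be two solutions and $g=e^\phi(u-v)$, where $|\nabla\phi|\lesssim\lambda$, $|\nabla^2\phi|\lesssim\lambda^2$ and $\lambda\ge1$. We claim that
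$$\frac d{dt}\|g\|^2\le C\lambda^m\|g\|^2.\tag{15}$$
Test the equation for $u-v$ against $e^\phi g$. The contributions are as follows.

- The reaction term contributes at most $\|g\|^2$.
- The Laplacian contributes $-\|\nabla g\|^2+\|g\nabla\phi\|^2$.
- The term $A_i\partial_i$ contributes $-\langle(\partial_i\phi)A_ig,g\rangle$.
- The term $-\partial_z^4$ contributes at most $-\frac12\|g''\|^2+C\lambda^2\|g'\|^2+C\lambda^4\|g\|^2$.
- Convection contributes $\frac12\int(u+v)g(g'+\phi'g)$. Since $\|g\|_\infty^2\lesssim\|g\|^2+\|g\|\|g'\|$, this is at most $\epsilon\|g'\|^2+C_\epsilon\lambda^2\|g\|^2$ for every $\epsilon>0$.

For Kuramoto-Sivashinsky, the terms containing $\|g'\|^2$ are absorbed using $\|g'\|^2\le\|g\|\|g''\|$. This proves (15) in all cases.

**Step 2. Stability and locality.** Taking $\phi=0$ and $\lambda=1$ gives (E5), and hence (E2) for $\beta=1$.

For (E3), let $\lambda=(t-s)^{-1/m}$. The case $\lambda r\le1$ follows from (E5). Otherwise take $\phi=\lambda r\zeta$, where $\zeta$ equals one on $A$, vanishes outside its $r$-neighborhood, and satisfies $|\nabla^i\zeta|\lesssim r^{-i}$. Then $\|g(s)\|\le6R$, and (15) gives $\|u(t)-v(t)\|_A\lesssim e^{-\lambda r}$.

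**Step 3. Smoothness and regularity.** In case (c), let $\mathcal E=C_tL^2\cap L_t^2H^1$. The bilinear map $(v,w)\mapsto\partial_z(vw)$ is bounded from $\mathcal E\times\mathcal E$ to $L^2_tH^{-1}$. By the estimate of Step 1 with $\phi=0$, the linearized equation maps data in $L^2$ and forcing in $L^2_tH^{-1}$ boundedly into $\mathcal E$. The implicit function theorem shows that the flow is smooth. Each higher derivative solves the linearized equation forced by products of lower derivatives, so induction gives (E2) for every $\beta$.

In case (a), Duhamel's formula gives $\|u(t)\|_{H^\alpha}\le1+C\int_0^t(t-s)^{-\alpha/2}\,ds$, which is bounded for $\alpha<2$. □

### E.2 Proof of Theorem 7

We make the equation compute parities, and then use the standard rank argument against linear methods (see Kamath et al., 2020). All $o(1)$ terms are uniform as $n\to\infty$.

**Step 1. Construction.** Let $K=\lceil\log_2(2n)\rceil$ and $a=K^{-4}$. Let $\nu$ be uniform on the functions
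$$x_I(z)=a\sum_{j\in I}\cos(2\pi jKz)\in\Omega_1^{3/2},\qquad I\subset\{1,\dots,K\}.$$
Fix three smooth functions:

- $\chi_1$ takes values in $[0,1]$, equals one on $[0,1/8]$ and vanishes after $1/4$;
- $\chi_2\ge0$ has integral one and is supported in $(1/2,1)$;
- $\phi$ has compact support, and $\phi(u)=u$ for $|u|\le1$.

Put $c_j=\int_0^1\chi_1(t)e^{-(2\pi jK)^2t}\,dt\asymp(jK)^{-2}$. For $A\subset\{1,\dots,K\}$, define
$$V_A(z)=\sum_{j\in A}\frac2{c_j}\cos(2\pi jKz),\qquad\tau=K^{-12-2k},\qquad\omega=\frac\pi{\tau a},\qquad\sigma_0=\omega^{-k-1}.$$
Then $\|V_A\|_\infty\lesssim K^5$ and $\|V_A\|_{C^k}\lesssim K^{5+2k}$. For large $K$, the reaction terms
$$f_{A,\sigma}=\tau\chi_1(t)V_A(z)\phi(u)+\sigma\chi_2(t)\cos(\omega u),\qquad\sigma\in\{0,\sigma_0\},$$
are admissible. Denote their endpoint maps by $\Psi_{A,\sigma}$.

**Step 2. Evaluate the solutions.** Start from $x_I$. Up to time $1/2$, Duhamel's formula gives $|u|\le2aK$ and $\|u-e^{t\Delta}x_I\|_\infty\lesssim\tau aK^6$. The spatial mean therefore satisfies
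$$\omega\bar u(1/2)=\pi|A\cap I|+O(\tau K^{11}).$$
The solution has period $1/K$ and solves the heat equation on $[1/4,1/2]$. Hence $\|u(1/2)-\bar u(1/2)\|_\infty\lesssim e^{-K^2}$.

For $t\ge1/2$, it follows that $|u-\bar u(1/2)|\le Ce^{-K^2}+\sigma_0$, and so $\cos(\omega u)=(-1)^{|A\cap I|}+o(1)$. On this time interval $f$ is independent of $z$ and 1-Lipschitz in $u$, so Poincaré's inequality shows that $\|u-\bar u\|$ does not increase. We conclude that
$$\Psi_{A,\sigma_0}(x_I)-\Psi_{A,0}(x_I)=\sigma_0g_{A,I}\mathbf 1+e_{A,I},\tag{16}$$
where $g_{A,I}=(-1)^{|A\cap I|}+o(1)$, and $e_{A,I}$ has mean zero and norm $O(e^{-K^2})$.

**Step 3. Apply the rank bound.** Let the noise be $\pm(\kappa_\varepsilon\log2)\,e_{A,I}/\|e_{A,I}\|$, with uniformly random sign and indices, and with $0/0=0$. Let $\mathcal R$ be the largest risk of a linear estimator over the maps $\Psi_{A,\sigma}$. Its expected squared bias and its variance $\mathbb E\sum_i\|W_i\varepsilon_i\|^2$ are each at most $\mathcal R$.

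Write the training inputs as $x_{I_1},\dots,x_{I_n}$ and the test input as $x_I$. The choice of noise gives, for every $A$ and large $K$,
$$\mathbb E\Big\|\sum_iW_ie_{A,I_i}\Big\|^2\le Cn4^Ke^{-2K^2}\mathcal R\le\mathcal R.$$
Subtract the biases for $\sigma=\sigma_0$ and $\sigma=0$, insert (16), and take spatial means. This yields
$$\sigma_0^2\,\mathbb E\Big|\sum_i\langle W_i\mathbf 1,\mathbf 1\rangle\,g_{A,I_i}-g_{A,I}\Big|^2\le9\mathcal R.$$
For fixed training inputs, the sum defines a matrix indexed by $(A,I)$ of rank at most $n\le2^{K-1}$. All singular values of the Hadamard matrix $((-1)^{|A\cap I|})$ are equal. By the Eckart-Young theorem, its root mean square distance from any such matrix is at least $2^{-1/2}$. Averaging over $A$ gives
$$\mathcal R\gtrsim\sigma_0^2\asymp K^{-4(k+1)(k+8)}.\qquad\square$$
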